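# Limits on Converting Arbitrary Source Codes into Broadcast Codes with Constrained-Random-Number Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conversion of Muramatsu and Miyake from a multi-terminal source code to a channel code is examined. Their claim that any source code can be converted is shown to be false for correlated auxiliary sources, even with a memoryless channel and a zero-error source code of optimal rate. The rates guaranteed for all reliable source codes are then studied for i.i.d. auxiliaries on finite alphabets. As the claim implies, the encoder is required to avoid any prescribed set of vanishing probability.

A single-letter formula is derived for two receivers with private messages. For any number of such receivers, under a non-degeneracy condition, the claimed region is guaranteed exactly when each auxiliary either is independent of the others, or is compressed at the optimal rate and satisfies a less noisy condition. For two receivers, three suitably chosen auxiliaries approach every point of the Marton region, whereas on an explicit channel two auxiliaries cannot.

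## I. Introduction

This paper asks which broadcast rates can be obtained from a source code when only its rates and its reliability are known. Muramatsu and Miyake converted an arbitrary source code with decoder side information into a point-to-point channel code [12], and extended the conversion to many terminals [13]. For one encoder and i.i.d. auxiliary sources $\{Z_s\}_{s\in\mathcal S}$, Theorem 6 of [13] asserts the following. Any source code $\{f_s\}_{s\in\mathcal S}$ with rates $\{r_s\}_{s\in\mathcal S}$ yields a channel code with rates $\{R_s\}_{s\in\mathcal S}$ and asymptotically no larger error probability, provided that

$$
\sum_{s\in\mathcal A}[R_s+r_s]<H(Z_{\mathcal A})\quad\text{for all }\emptyset\ne\mathcal A\subset\mathcal S. \tag{1}
$$

The construction fixes the source codewords and carries the $s$-th message as a function of $Z_s^n$.

The assertion is false. Let the channel input be a pair $(A,D)$ of independent uniform bits, with outputs $Y_1\equiv A$ and $Y_2\equiv D$. Let $Z_1\equiv A$ and $Z_2\equiv(A,D)$, let $f_1$ be constant, and let $f_2(Z_2^n)\equiv A^n$. This source code has zero error, and $R_1=R_2=1/3$ satisfies (1). However, fixing the second codeword fixes $Z_1^n$, so only one value of the first message can be encoded.

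The cause is that the codeword of one source can reveal another source. The bound on $\overline Q_{\mathcal S'^c}$ in [13, Appendix F] factorizes the joint distribution of the auxiliaries, which excludes this effect. We do not dispute the rate regions of [13] or their extension in [11]. The capacity formula of [13] uses independent auxiliaries, and (1) is achievable when the source encoders are independent random binnings [16].

We determine how much of the assertion survives.

- We find the largest amount that a reliable source code can reveal about a correlated source (Theorem 1).
- We derive the guaranteed region for two receivers with private messages (Theorem 2). Under a non-degeneracy condition, we decide for any number of such receivers when nothing is lost (Theorem 3).
- We give a channel on which the loss persists for every choice of two auxiliaries (Theorem 4).
- We show that, for two receivers, a third auxiliary recovers the whole Marton region (Theorem 5).

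Theorem 1 is an application of the image-size method of Körner and Marton [6] and of Wyner–Ziv coding [15]. The opposite problem of minimizing leakage is studied in [14]. The proof of Theorem 5 combines two known operations on auxiliaries. One was used in [4] to obtain a less noisy property of sum-rate maximizers, and the other comes from the equivalence of different forms of the Marton region [2][8]. Network codes are assembled from point-to-point codes in a different way in [3]. Our negative results concern the one-block conversion of [13]. They do not cover multi-letter auxiliaries or chaining over many blocks as in [10].

All alphabets are finite and logarithms have base 2. We write $[x]^+\equiv\max\{x,0\}$ and $r(\mathcal A)\equiv\sum_{s\in\mathcal A}r_s$, and similarly for other vectors. The symbols $\underline H$ and $\overline H$ denote the spectral inf- and sup-entropy rates, which are recalled in Appendix A.

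## II. Leakage of Source Code

Let $(Z^n,Y^n,V^n)$ consist of $n$ independent copies of $(Z,Y,V)$. Consider a sequence of functions $f:\mathcal Z^n\to\mathcal C_n$, and let $C\equiv f(Z^n)$. We call it an *$r$-code* if $\limsup_n\frac1n\log|\mathcal C_n|\le r$ and $Z^n$ can be recovered from $(C,Y^n)$ with vanishing error probability. Such codes exist exactly when the redundancy $\rho\equiv r-H(Z|Y)$ is nonnegative. Define

$$
L(Z,Y,V;r)\equiv\max_{U\leftrightarrow Z\leftrightarrow(Y,V)}\Big\{I(U;V)-[I(U;Y)-\rho]^+\Big\}. \tag{2}
$$

By the support lemma, it suffices to take $|\mathcal U|\le|\mathcal Z|+1$. A constant $U$ shows that $L\ge0$.

The next theorem identifies $L$ as the largest possible leakage about $V^n$. It is proved in Appendix C.

**Theorem 1.** Let $r\ge H(Z|Y)$ and $L\equiv L(Z,Y,V;r)$.

(a) Every $r$-code satisfies $\underline H(\boldsymbol V|\boldsymbol C)\ge H(V)-L$.

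(b) Some $r$-code satisfies $\overline H(\boldsymbol V|\boldsymbol C)\le H(V)-L$.

## III. Conversion to Channel Code

### A. Code Construction

We recall the construction of [13] for one encoder. Let $\mu_{Y_{\mathcal J}|X}$ be a memoryless broadcast channel whose $j$-th decoder requires the messages indexed by $\mathcal D_j\subset\mathcal S$. Fix a distribution $\mu_{Z_{\mathcal S}X}$, and let $(Z_{\mathcal S}^n,X^n,Y_{\mathcal J}^n)$ be the resulting i.i.d. sequence.

A source code consists of functions $f_s:\mathcal Z_s^n\to\mathcal C_{s,n}$, with codewords $C_s\equiv f_s(Z_s^n)$. We call it an *$r_{\mathcal S}$-code* if $\limsup_n\frac1n\log|\mathcal C_{s,n}|\le r_s$ for all $s$, and each $Z^n_{\mathcal D_j}$ is recovered from $(C_{\mathcal D_j},Y_j^n)$ with vanishing error probability. Any reliable decoder may be used, including the posterior sampler of [13]. We consider only rates for which such codes exist.

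The conversion selects functions $g_s:\mathcal Z_s^n\to\mathcal M_{s,n}$ and fixed codewords $\boldsymbol c_{\mathcal S}$. The messages $\boldsymbol m_{\mathcal S}$ are independent and uniform. The encoder draws $\widetilde Z_{\mathcal S}^n$ from $\mu_{Z_{\mathcal S}^n}$ conditioned on

$$
f_s(\boldsymbol z_s)=\boldsymbol c_s\quad\text{and}\quad g_s(\boldsymbol z_s)=\boldsymbol m_s\quad\text{for all }s\in\mathcal S,
$$

and it fails if this event has probability zero. It then generates the channel input through $\mu_{X|Z_{\mathcal S}}$. The $j$-th decoder runs the source decoder on $(\boldsymbol c_{\mathcal D_j},Y_j^n)$ and applies $g_{\mathcal D_j}$.

**Definition 1.** A source code *supports* a nonnegative vector $R_{\mathcal S}$ if, for every sequence of sets $\mathcal T_n$ with $\mu_{Z_{\mathcal S}^n}(\mathcal T_n)\to1$, there are $g_{\mathcal S}$ and $\boldsymbol c_{\mathcal S}$ such that:

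- $\liminf_n\frac1n\log|\mathcal M_{s,n}|\ge R_s$ for all $s$;
- with probability tending to one, the encoder succeeds, $\widetilde Z_{\mathcal S}^n\in\mathcal T_n$, and all decoders are correct.

The *guaranteed region* $\mathcal R_{\mathrm G}(r_{\mathcal S})$ is the closure of the set of vectors supported by every $r_{\mathcal S}$-code.

**Remark 1.** The requirement $\widetilde Z_{\mathcal S}^n\in\mathcal T_n$ is part of what [13, Theorem 6] promises at positive rates, because that theorem is stated for general channels. Consider the channel with input $\boldsymbol z_{\mathcal S}$ that acts memorylessly on $\mathcal T_n$ and erases all outputs elsewhere. The source code remains reliable, and (1) is unchanged.

### B. Formulas for Guaranteed Region

Here the messages are private, that is, $\mathcal J=\mathcal S$ and $\mathcal D_s=\{s\}$. Let

$$
\nu(\mathcal A)\equiv H(Z_{\mathcal A})-r(\mathcal A),\qquad
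\ell_s\equiv L(Z_s,Y_s,Z_{\mathcal S\setminus\{s\}};r_s).
$$

The *nominal region* $\mathcal R_{\mathrm N}(r_{\mathcal S})$ is the set of nonnegative $R_{\mathcal S}$ with $R(\mathcal A)\le\nu(\mathcal A)$ for all $\mathcal A\subset\mathcal S$. This is (1) with non-strict inequalities. The next two theorems are proved in Appendix D.

**Theorem 2.** Let $\mathcal S=\{1,2\}$, with private messages and $H(Z_s|Y_s)\le r_s\le H(Z_s)$. Then $\mathcal R_{\mathrm G}(r_{\mathcal S})$ is the set of nonnegative pairs satisfying

$$
\begin{aligned}
R_1&\le[H(Z_1)-r_1-\ell_2]^+,\\
R_2&\le[H(Z_2)-r_2-\ell_1]^+,\\
R_1+R_2&\le[H(Z_1,Z_2)-r_1-r_2]^+.
\end{aligned}
$$

**Theorem 3.** Let $|\mathcal S|\ge2$, with private messages, and assume that

$$
H(Z_s|Y_s)\le r_s<H(Z_s|Z_{\mathcal S\setminus\{s\}})\quad\text{for all }s\in\mathcal S. \tag{3}
$$

Then $\mathcal R_{\mathrm G}(r_{\mathcal S})\subset\mathcal R_{\mathrm N}(r_{\mathcal S})$. Equality holds if and only if every $s$ satisfies at least one of the following conditions:

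(i) $Z_s$ is independent of $Z_{\mathcal S\setminus\{s\}}$.

(ii) $r_s=H(Z_s|Y_s)$, and $I(U;Y_s)\ge I(U;Z_{\mathcal S\setminus\{s\}})$ whenever $U\leftrightarrow Z_s\leftrightarrow(Y_s,Z_{\mathcal S\setminus\{s\}})$.

The inequality in (ii) is the less noisy relation of [5], restricted to the given distribution of $Z_s$. In particular, under (3), when every source has positive redundancy, the nominal region is guaranteed only for mutually independent auxiliaries. We do not determine the whole guaranteed region for three or more receivers.

**Remark 2.** With three receivers, reusing a random matrix is enough to break the conversion, through the effect discovered in [7]. Let the input $(Z_1,Z_2)$ be two independent uniform bits, and let $Z_3\equiv Z_1\oplus Z_2$. Let $Y_s$ be $Z_s$ erased with probability $1/2$.

Take $f_1=f_2=F$ and $f_3=F'$, where $F$ and $F'$ are independent uniform binary matrices with $\lceil0.6n\rceil$ rows. With probability tending to one, this code is reliable and the stacked matrix has rank $n$. The rates $R_s=0.05$ satisfy (1). Yet $FZ_3^n=C_1\oplus C_2$ and $F'Z_3^n=C_3$ determine $Z_3^n$, so only one value of the third message can be encoded.

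## IV. Application to Semi-Deterministic Broadcast Channel

In this section, we show that a better choice of $(Z_1,Z_2)$ does not always remove the loss. When $Y_1$ is a function of $X$, the private-message capacity region is the closure of the union over $\mu_{VX}$ of the regions

$$
R_1\le H(Y_1),\qquad R_2\le I(V;Y_2),\qquad R_1+R_2\le H(Y_1|V)+I(V;Y_2), \tag{4}
$$

as shown in [2][9]. These are the nominal regions for $(Z_1,Z_2)=(Y_1,V)$ at the optimal source coding rates. With random source codes, two auxiliaries therefore reach capacity.

For integers $q\ge b\ge2$, we define a channel $W_{b,q}$ with input

$$
X\equiv(E,B,D)\in\{0,1\}\times\{1,\ldots,b\}\times\{1,\ldots,q\}.
$$

The output $Y_1$ equals $B$ if $E=0$, and is an erasure symbol if $E=1$. The output $Y_2\in\{1,\ldots,q\}^b$ has $D$ in position $B$ and independent uniform symbols in the other positions. Let

$$
R^*\equiv\left(1+\tfrac12\log b,\ \log q-\tfrac12\log b\right).
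$$

The following theorem is proved in Appendix E. Its first part concerns the ordinary error probability and does not use Definition 1.

**Theorem 4.** Consider $W_{b,q}$ with two private messages.

(a) Let $X$ be uniform, $Z_1\equiv Y_1$, and $Z_2\equiv(B,D)$. At the optimal source coding rates, the nominal region contains $R^*$, whose sum rate $1+\log q$ is within $\log(1+b/q)$ of the sum capacity. There is a zero-error source code with these rates such that, for every $g_{\mathcal S}$ and $\boldsymbol c_{\mathcal S}$, the channel code has error probability at least $1-2^n/|\mathcal M_{1,n}|$.

(b) For every $b\ge2$ and $\varepsilon>0$, there is $\delta>0$ such that the following holds for all sufficiently large $q$. For every $\mu_{Z_1Z_2X}$ and every $(r_1,r_2)$ with $r_s\ge H(Z_s|Y_s)$, each point of $\mathcal R_{\mathrm G}(r_1,r_2)$ with $R_1+R_2\ge1+\log q-\delta$ satisfies $R_1\le1+\varepsilon$.

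Thus, near the sum capacity, the channel can deliver $1+\frac12\log b$ bits to the first receiver, where $b$ is arbitrary. The conversion with two auxiliaries guarantees at most about one bit.

## V. Application to Broadcast Channel with Common Message

In this section, we take the setting of [13, Section V], where $\mathcal S\equiv\{0,1,2\}$, $\mathcal J\equiv\{1,2\}$, and $\mathcal D_j\equiv\{0,j\}$. For a distribution $\mu_{Z_0Z_1Z_2X}$, let

$$
a_j\equiv I(Z_0;Y_j),\qquad b_j\equiv I(Z_j;Y_j|Z_0),\qquad
\sigma_j\equiv a_j+b_1+b_2-I(Z_1;Z_2|Z_0).
$$

The Marton region [9][8] is the closure of the set of nonnegative triples that satisfy, for some such distribution,

$$
\begin{aligned}
R_0&\le\min\{a_1,a_2\},\\
R_0+R_j&\le a_j+b_j\quad(j=1,2),\\
R_0+R_1+R_2&\le\min\{\sigma_1,\sigma_2\}.
\end{aligned} \tag{5}
$$

The following theorem is proved in Appendix F.

**Theorem 5.** Consider any two-receiver discrete memoryless broadcast channel, and let $R_{\mathcal S}\ge0$ satisfy (5) for some distribution. For every $\varepsilon>0$, there are a possibly different distribution $\mu_{Z_0Z_1Z_2X}$ and rates $r_{\mathcal S}$ in the interior of the source coding region such that every $r_{\mathcal S}$-code supports $\{[R_s-6\varepsilon]^+\}_{s\in\mathcal S}$.

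Hence the Marton region can be approached from arbitrary source codes if the auxiliaries are chosen for that purpose. By Theorem 4, $Z_0$ cannot simply be omitted, even when $R_0=0$ and the channel is semi-deterministic.

## Appendix

### A. Entropy Densities and Standard Tools

For finite random variables $A$ and $B$ depending on $n$, let

$$
h(A|B)\equiv\frac1n\log\frac1{\mu_{A|B}(A|B)}.
$$

We write $\xi_n\lesssim\zeta_n$ if $\mathrm P(\xi_n>\zeta_n+\gamma)\to0$ for every $\gamma>0$. Then $\overline H(\boldsymbol A|\boldsymbol B)$ is the least constant $a$ with $h(A|B)\lesssim a$, and $\underline H(\boldsymbol A|\boldsymbol B)$ is the greatest constant $a$ with $a\lesssim h(A|B)$.

The density $h$ is nonnegative and obeys the chain rule. If $A$ lies, with probability tending to one, in a list of size $2^{n(a+o(1))}$ determined by $B$, then $h(A|B)\lesssim a$. We also use three rules.

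First, the ratio $\mu_{A|B}(A|B)/\mu_{A|BC}(A|B,C)$ has mean at most one. The Markov inequality therefore gives

$$
h(A|B,C)\lesssim h(A|B). \tag{6}
$$

Second, if $C$ takes at most $2^{n(r+o(1))}$ values, then

$$
h(A|B,C)\ge h(A|B)-h(C|B)\gtrsim h(A|B)-r. \tag{7}
$$

Third, if $A$ and $B$ are functions of $V$, then

$$
\begin{aligned}
h(A|B)-h(A|B,C)&=h(C|B)-h(C|A,B)\\
&\lesssim h(C)-h(C|V)=h(V)-h(V|C),
\end{aligned} \tag{8}
$$

where the inequality uses (6) twice.

We use the following standard results from [1].

- *Covering lemma.* Given $\mu_{UZ}$ and i.i.d. $Z^n$, there are a function $J$ of $Z^n$ with at most $2^{n(I(U;Z)+o(1))}$ values and sequences $\boldsymbol u(j)$ such that the joint type of $(\boldsymbol u(J),Z^n)$ tends to $\mu_{UZ}$ in probability.
- *Blowing-up lemma.* Fix $\theta>0$. If a subset of $\mathcal V^n$ has probability at least $\theta$ under a product measure, its Hamming neighborhood of radius $n^{2/3}$ has probability $1-o(1)$, uniformly over sets and measures.
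- *Support lemma.* If $U\leftrightarrow Z\leftrightarrow(Y,V)$, then $U$ can be replaced by a variable with at most $|\mathcal Z|+1$ values, preserving the chain, $\mu_Z$, $H(Y|U)$, and $H(V|U)$.

### B. Binning Lemmas

The two lemmas below are variants of standard binning arguments; compare [13, Lemmas 4 and 5] and [16].

**Lemma 1.** Let $A_s$ and $B_s$ for $s\in\mathcal A$, and $B$, be finite random variables depending on $n$. Assume that

$$
h(A_s|B_s)\lesssim r_s\quad(s\in\mathcal A),\qquad
h(A_{\mathcal B}|A_{\mathcal A\setminus\mathcal B},B)\lesssim a_{\mathcal B}\quad(\mathcal B\subset\mathcal A),
$$

where $a_\emptyset\equiv0$. Then there are functions $\varphi_s$ with at most $2^{n(r_s+o(1))}$ values such that each $A_s$ is recoverable from $(\varphi_s(A_s),B_s)$ with vanishing error probability, and

$$
h\big(A_{\mathcal A}\,\big|\,\{\varphi_s(A_s)\}_{s\in\mathcal A},B\big)\lesssim a^*\equiv\max_{\mathcal B\subset\mathcal A}[a_{\mathcal B}-r(\mathcal B)].
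$$

*Proof:* Choose $\gamma_n\to0$ with $n\gamma_n\to\infty$ such that all the assumed inequalities hold with slack $\gamma_n$, with probability tending to one. Let the $\varphi_s$ be independent uniformly random functions with $\lceil2^{n(r_s+2\gamma_n)}\rceil$ values.

Given $B_s$, at most $2^{n(r_s+\gamma_n)}$ candidates satisfy the first inequality. The probability that a wrong candidate shares the bin of $A_s$ is at most $2^{-n\gamma_n}$.

Next, list the tuples that lie in the observed bins and satisfy the second family of inequalities for the observed $B$. At most $2^{n(a_{\mathcal B}+\gamma_n)}$ tuples satisfy these inequalities and differ from $A_{\mathcal A}$ exactly on $\mathcal B$. Each of them lies in the observed bins with probability at most $2^{-nr(\mathcal B)}$. The expected list size is thus at most $2^{|\mathcal A|}2^{n(a^*+\gamma_n)}$.

With probability tending to one, the list contains $A_{\mathcal A}$ and has at most $2^{n(a^*+2\gamma_n)}$ members. We fix functions for which the total failure probability is at most its average. ∎

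**Lemma 2.** Let $f_{\mathcal S}$ be an $r_{\mathcal S}$-code and let $R_{\mathcal S}\ge0$.

(a) If $R(\mathcal A)<\underline H(\boldsymbol Z_{\mathcal A}|\boldsymbol C_{\mathcal S})$ for every nonempty $\mathcal A\subset\mathcal S_+\equiv\{s:R_s>0\}$, then $f_{\mathcal S}$ supports $R_{\mathcal S}$.

(b) If $f_{\mathcal S}$ supports $R_{\mathcal S}$, then $R(\mathcal A)\le\overline H(\boldsymbol Z_{\mathcal A}|\boldsymbol C_{\mathcal S})$ for every $\mathcal A\subset\mathcal S$.

*Proof:* (a) Let $|\mathcal M_{s,n}|\equiv\lceil2^{nR_s}\rceil$ and $N\equiv\prod_s|\mathcal M_{s,n}|$. Let the $g_s$ be independent uniformly random functions. For some $\gamma>0$, the set $\mathcal G$ of all $\boldsymbol z$ satisfying

$$
\mu(\boldsymbol z_{\mathcal A}|f_{\mathcal S}(\boldsymbol z))\le2^{-n(R(\mathcal A)+\gamma)}\quad\text{for all }\emptyset\ne\mathcal A\subset\mathcal S_+
$$

has probability tending to one.

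Fix $\boldsymbol c$ of positive probability. Let $\kappa\equiv\mu(\mathcal G|\boldsymbol c)$ and $Q_{\boldsymbol m}\equiv\mu(\mathcal G\cap g_{\mathcal S}^{-1}(\boldsymbol m)|\boldsymbol c)$. If two tuples agree on exactly the subset $\mathcal A$ of $\mathcal S_+$, they collide under $g_{\mathcal S}$ with probability $N^{-1}\prod_{s\in\mathcal A}|\mathcal M_{s,n}|$. Grouping pairs according to $\mathcal A$ gives

$$
N\,E\sum_{\boldsymbol m}Q_{\boldsymbol m}^2\le\kappa^2+4^{|\mathcal S|}2^{-n\gamma}.
$$

By the Cauchy–Schwarz inequality, $E\sum_{\boldsymbol m}|Q_{\boldsymbol m}-\kappa/N|\le2^{|\mathcal S|}2^{-n\gamma/2}$. Hence

$$
E\sum_{\boldsymbol m}\left|\mu(g_{\mathcal S}^{-1}(\boldsymbol m)|\boldsymbol c)-\frac1N\right|\le2^{|\mathcal S|}2^{-n\gamma/2}+2(1-\kappa).
$$

After averaging over $\boldsymbol c$, we can fix $g_{\mathcal S}$ so that the law of $(C_{\mathcal S},g_{\mathcal S}(Z^n_{\mathcal S}))$ is within total variation distance $o(1)$ of the product of $\mu_{C_{\mathcal S}}$ and the uniform law.

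Now run the channel code with $\boldsymbol c$ drawn from $\mu_{C_{\mathcal S}}$. Given any feasible $(\boldsymbol c,\boldsymbol m)$, all variables have the same law as in the source coding experiment. The probability of an error or of $\widetilde Z^n_{\mathcal S}\notin\mathcal T_n$ is therefore at most the source coding error plus $\mu(\mathcal T_n^c)+o(1)$. Some fixed $\boldsymbol c$ does at least as well.

(b) Let $a>\overline H(\boldsymbol Z_{\mathcal A}|\boldsymbol C_{\mathcal S})$, and take

$$
\mathcal T_n\equiv\{\boldsymbol z:\mu(\boldsymbol z_{\mathcal A}|f_{\mathcal S}(\boldsymbol z))\ge2^{-na}\}.
$$

Its probability tends to one. For any $\boldsymbol c$, the tuples of $\mathcal T_n$ with codeword $\boldsymbol c$ have at most $2^{na}$ different projections $\boldsymbol z_{\mathcal A}$. They therefore represent at most $2^{na}$ values of $\boldsymbol m_{\mathcal A}$. Thus $\mathrm P(\widetilde Z^n_{\mathcal S}\in\mathcal T_n)\le2^{na}/\prod_{s\in\mathcal A}|\mathcal M_{s,n}|$, which forces $R(\mathcal A)\le a$. ∎

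### C. Proof of Theorem 1

First, we prove (a). Let $a>\underline H(\boldsymbol V|\boldsymbol C)$, and put $\mathcal B_c\equiv\{\boldsymbol v:\mu(\boldsymbol v|c)\ge2^{-na}\}$, so that $|\mathcal B_c|\le2^{na}$. There is $\theta>0$ such that $\mathrm P(V^n\in\mathcal B_C)\ge\theta$ for infinitely many $n$. We consider only these $n$.

Let $\mathcal E$ be the set of all $\boldsymbol z$ whose type is within $n^{-1/3}$ of $\mu_Z$ and which satisfy $\mathrm P(V^n\in\mathcal B_{f(\boldsymbol z)}|Z^n=\boldsymbol z)\ge\theta/2$. For large $n$, the probability of $\mathcal E$ is at least $\theta/3$.

From now on, all sequences are conditioned on $Z^n\in\mathcal E$, while $(Z,Y,V)$ keeps its original law. The channel from $Z^n$ to $(Y^n,V^n)$ is still memoryless. We have

$$
H(Z^n)\ge nH(Z)-o(n),\qquad H(Z^n|C,Y^n)=o(n),\qquad H(V^n|C)\le na+o(n). \tag{9}
$$

The first relation holds because every point of $\mathcal E$ has conditional probability at most $2^{-nH(Z)+o(n)}$. The second follows from the Fano inequality, since conditioning multiplies the error probability by at most $3/\theta$. For the third, the blowing-up lemma places $V^n$, with probability $1-o(1)$, in a neighborhood of $\mathcal B_C$ with at most $2^{na+o(n)}$ points.

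From (9), we obtain

$$
\begin{aligned}
H(Y^n|C)&=H(Z^n)-H(C)-H(Z^n|C,Y^n)+H(Y^n|Z^n)\\
&\ge n[H(Z)-r+H(Y|Z)]-o(n)\\
&=n[H(Y)-\rho]-o(n).
\end{aligned} \tag{10}
$$

Let $T$ be an independent uniform index in $\{1,\ldots,n\}$, and let $U\equiv(T,C,Y^{T-1},V_{T+1}^n)$. Then $U\leftrightarrow Z_T\leftrightarrow(Y_T,V_T)$, and the law of $Z_T$ tends to $\mu_Z$. We have

$$
H(V^n|C)\ge nH(V_T|U), \tag{11}
$$

$$
H(Y^n|C)-H(V^n|C)=n[H(Y_T|U)-H(V_T|U)], \tag{12}
$$

where (11) follows from the chain rule, and (12) follows by summing $H(Y^t,V_{t+1}^n|C)-H(Y^{t-1},V_t^n|C)$ over $t$. Combining (9)–(12) gives

$$
a\ge H(V_T|U)+[I(U;Y_T)-\rho]^+-o(1).
$$

We bound the alphabet of $U$ by the support lemma and pass to a convergent subsequence of joint distributions. This gives $a\ge H(V)-L$, which proves (a).

Next, we prove (b). Let $U$ attain (2), and put $t\equiv[I(U;Y)-\rho]^+$, so that $t\le I(U;Y)$. Take $J$ from the covering lemma. By the law of large numbers, the joint type of $(\boldsymbol u(J),Z^n,Y^n,V^n)$ tends to $\mu_{UZYV}$ in probability. Counting conditionally typical sequences gives

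$$
h(V^n|J)\lesssim H(V|U),\quad h(Y^n|J)\lesssim H(Y|U),\quad h(Z^n|J,Y^n)\lesssim H(Z|U,Y).
$$

Since $h(J)\lesssim I(U;Z)$, we also have

$$
h(J|Y^n)=h(J)+h(Y^n|J)-h(Y^n)\lesssim I(U;Z)-t.
$$

Lemma 1 gives a function $C'$ of $J$, of rate $I(U;Z)-t$, such that $J$ is recoverable from $(C',Y^n)$ and $h(J|C')\lesssim t$. It also gives a function $C''$ of $Z^n$, of rate $H(Z|U,Y)$, such that $Z^n$ is recoverable from $(C'',J,Y^n)$. The code $C\equiv(C',C'')$ is reliable, and its rate is

$$
I(U;Z)-t+H(Z|U,Y)=H(Z|Y)+I(U;Y)-t\le r.
$$

Finally, (6) and the chain rule give

$$
h(V^n|C)\lesssim h(J|C')+h(V^n|J)\lesssim t+H(V|U)=H(V)-L.\qquad∎
$$

### D. Proofs of Theorems 2 and 3

First, we derive an inner bound. Fix an $r_{\mathcal S}$-code and $\mathcal A\subset\mathcal S$. Starting from $h(Z_{\mathcal A}^n)\gtrsim H(Z_{\mathcal A})$, we condition on the codewords one at a time, beginning with those outside $\mathcal A$.

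When $C_s$ with $s\notin\mathcal A$ is added, both $Z_{\mathcal A}^n$ and the earlier codewords are functions of $Z^n_{\mathcal S\setminus\{s\}}$. By (8) and Theorem 1(a), this step costs at most $\ell_s$. By (7), adding $C_s$ with $s\in\mathcal A$ costs at most $r_s$. Hence

$$
\underline H(\boldsymbol Z_{\mathcal A}|\boldsymbol C_{\mathcal S})\ge\nu(\mathcal A)-\ell(\mathcal S\setminus\mathcal A).
$$

We apply Lemma 2(a) to $(1-\gamma)R_{\mathcal S}$ and let $\gamma\downarrow0$. It follows that $\mathcal R_{\mathrm G}$ contains every nonnegative vector satisfying

$$
R(\mathcal A)\le[\nu(\mathcal A)-\ell(\mathcal S\setminus\mathcal A)]^+\quad\text{for all }\mathcal A\subset\mathcal S. \tag{13}
$$

Next, we derive two outer bounds. Encode the sources in $\mathcal A$ by Lemma 1, with $A_s=Z_s^n$, $B_s=Y_s^n$, constant $B$, and $a_{\mathcal B}=H(Z_{\mathcal B}|Z_{\mathcal A\setminus\mathcal B})$. Use any reliable codes of the given rates for the other sources. Since $a_{\mathcal B}-r(\mathcal B)=\nu(\mathcal A)-\nu(\mathcal A\setminus\mathcal B)$, rule (6) and Lemma 2(b) show that every point of $\mathcal R_{\mathrm G}$ satisfies

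$$
R(\mathcal A)\le\nu(\mathcal A)-\min_{\mathcal A'\subset\mathcal A}\nu(\mathcal A'). \tag{14}
$$

For $\mathcal A=\mathcal S\setminus\{s\}$, we may instead take $f_s$ from Theorem 1(b) and apply Lemma 1 with $B=C_s$. Then $a_{\mathcal A}$ can be lowered to $H(Z_{\mathcal A})-\ell_s$, and the other values $a_{\mathcal B}$ remain valid by (6). We obtain

$$
R(\mathcal A)\le\nu(\mathcal A)-\min\Big\{\ell_s,\ \min_{\emptyset\ne\mathcal A'\subset\mathcal A}\nu(\mathcal A')\Big\}. \tag{15}
$$

In the setting of Theorem 2, (15) gives the two individual bounds. Since $\nu(\{s\})\ge0$, (14) gives the sum bound. These bounds coincide with (13), which proves Theorem 2.

Finally, assume (3). Then $\nu$ is strictly increasing with $\nu(\emptyset)=0$, so (14) gives $\mathcal R_{\mathrm G}\subset\mathcal R_{\mathrm N}$. If every $\ell_s$ vanishes, (13) gives equality.

Suppose that $\ell_s>0$. Order $\mathcal S$ with $s$ last, and put $R_k\equiv H(Z_k|\{Z_i\}_{i<k})-r_k$, which is positive by (3). By the chain rule, this vector lies in $\mathcal R_{\mathrm N}$ and satisfies $R(\mathcal S\setminus\{s\})=\nu(\mathcal S\setminus\{s\})$. It violates (15), so the inclusion is strict.

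It remains to decide when $\ell_s=0$. By (2), each of (i) and (ii) is sufficient. If $r_s=H(Z_s|Y_s)$, then $\ell_s=0$ is exactly (ii). If $r_s>H(Z_s|Y_s)$ and (i) fails, let $U$ reveal $Z_s$ with a small probability $\theta>0$ and be an erasure otherwise. The penalty in (2) then vanishes, so $\ell_s\ge\theta I(Z_s;Z_{\mathcal S\setminus\{s\}})>0$. ∎

### E. Proof of Theorem 4

Let $\eta\equiv\log(1+b/q)$. We first show that every $V\leftrightarrow X\leftrightarrow(Y_1,Y_2)$ satisfies

$$
H(Y_1|V)+I(V;Y_2)\le1+\log q+\eta-\Delta_1-\Delta_2-\Delta_3, \tag{16}
$$

where the three nonnegative terms are

$$
\Delta_1\equiv b\log q-H(Y_2),\qquad\Delta_2\equiv1-H(E|B,V),\qquad\Delta_3\equiv H(B|Y_1,V).
$$

For any input distribution, write $p_k(d)\equiv\mathrm P(B=k,D=d)$ and $\beta_k\equiv\mathrm P(B=k)$. Then $\mathrm P(Y_2=y)=q^{1-b}\sum_kp_k(y_k)$. We have

$$
\begin{aligned}
H(Y_2)&\ge(b-1)\log q-\sum_k\beta_k\log(\beta_k+1/q)\\
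&\ge(b-1)\log q+H(B)-\eta,
\end{aligned}
$$

where the first inequality uses the Jensen inequality over the noise symbols and $p_k(d)\le\beta_k$, and the second uses the Jensen inequality over $B$.

We apply this bound conditionally on each value of $V$. Together with

$$
H(Y_1|V)-H(B|V)=H(E|B,V)-H(B|Y_1,V),
$$

it proves (16).

Next, we prove (a). For uniform $X$, the output $Y_2$ is independent of $B$, and $(B,Y_2)$ determines $D$. The optimal source coding rates are therefore $(0,\log b)$. The nominal region is

$$
R_1\le1+\tfrac12\log b,\qquad R_2\le\log q,\qquad R_1+R_2\le1+\log q,
$$

and it contains $R^*$. The statement about the sum capacity follows from (4) and (16).

Let $f_1$ be constant and let $f_2(Z_2^n)\equiv B^n$. This code has optimal rates and zero error. Once $B^n$ is fixed, $Z_1^n$ has only $2^n$ possible values. The encoder can thus succeed for at most $2^n$ values of the first message, which proves (a).

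Finally, we prove (b). Increasing $r_{\mathcal S}$ enlarges the class of source codes and can only shrink $\mathcal R_{\mathrm G}$. We may therefore assume that $r_s=H(Z_s|Y_s)$.

Put $V\equiv Z_2$. Any variable $U$ satisfies $I(Z_1;Y_1)-I(Z_1;U)\le H(Y_1|U)$. Theorem 2 thus gives, for every function $U$ of $V$,

$$
R_1\le H(Y_1|U)+I(U;Y_2),\qquad R_1+R_2\le H(Y_1|V)+I(V;Y_2). \tag{17}
$$

Take $q$ so large that $\eta\le\delta$, and suppose that $R_1+R_2\ge1+\log q-\delta$. By (16) and (17), each $\Delta_i$ is at most $2\delta$. Below, $o(1)$ denotes a quantity that vanishes as $\delta\to0$ for fixed $b$, uniformly in $q$ and in the auxiliaries.

Let $U$ be a most likely value of $B$ given $V$ and the event $E=1$. This is a function of $V$. The error probability of the best guess is at most the entropy, so

$$
\mathrm P(U\ne B,E=1)\le\Delta_3\le2\delta.
$$

The term $\Delta_2$ is the divergence of the law of $(E,B,V)$ from the law in which $E$ is replaced by an independent uniform bit. The Pinsker inequality gives $\frac12\mathrm P(U\ne B)\le2\delta+\sqrt\delta$. By the Fano inequality,

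$$
H(B|U)+H(U|B)=o(1). \tag{18}
$$

Put $\phi_k(d)\equiv qp_k(d)-\beta_k$, so that

$$
\mathrm P(B=k,Y_2=y)=q^{-b}[\beta_k+\phi_k(y_k)].
$$

For uniform $y$, the variables $\phi_k(y_k)$ are independent and have mean zero. The Jensen and Pinsker inequalities give

$$
E_y|\phi_k(y_k)|\le E_y\Big|\sum_{i}\phi_i(y_i)\Big|=\sum_y\big|\mu_{Y_2}(y)-q^{-b}\big|\le2\sqrt\delta.
$$

Hence $\|\mu_{BY_2}-\mu_B\mu_{Y_2}\|_1\le2(b+1)\sqrt\delta$. Entropy is uniformly continuous on distributions over $b$ points, so $I(B;Y_2)=o(1)$. From (17) and (18), we conclude that

$$
R_1\le H(Y_1|B)+H(B|U)+I(B;Y_2)+H(U|B)\le1+o(1).
$$

A sufficiently small $\delta$ proves (b). ∎

### F. Proof of Theorem 5

Replacing $Z_j$ by $(Z_0,Z_j)$ does not change (5). We therefore consider only triples in which $Z_0$ is a function of each of $Z_1$ and $Z_2$. Define

$$
\lambda_1\equiv\max_T\,[I(T;Z_2|Z_0)-I(T;Y_1|Z_0)],
$$

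where $T$ is generated from $Z_1$ through an arbitrary channel. This is the quantity (2) at zero redundancy for the source $Z_1$, side information $(Z_0,Y_1)$, and $V=Z_2$. Define $\lambda_2$ symmetrically, and let $a\equiv\min\{a_1,a_2\}$.

First, we find a triple such that $\lambda_1,\lambda_2\le\varepsilon$ and

$$
R_0\le a,\qquad R_0+R_j\le a+b_j+\varepsilon\quad(j=1,2),\qquad R_0+R_1+R_2\le\min\{\sigma_1,\sigma_2\}. \tag{19}
$$

For $T$ generated from $Z_1$, *refining by $T$* means appending $T$ to all three auxiliaries. This does not decrease $a_j$ or $a_j+b_j$. It leaves $a_1+b_1$ unchanged, decreases $b_1$ by $I(T;Y_1|Z_0)$, and decreases $I(Z_1;Z_2|Z_0)$ by $I(T;Z_2|Z_0)$. With primes denoting the new values, the chain rule gives

$$
\begin{aligned}
\sigma_1'-\sigma_1&=I(T;Z_2|Z_0,Y_2)\ge0,\\
\sigma_2'-\sigma_2&=I(T;Y_2|Z_2)+I(T;Z_2|Z_0)-I(T;Y_1|Z_0).
\end{aligned} \tag{20}
$$

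Consider the quantity

$$
\Pi\equiv\sigma_1+\sigma_2+2(a_1+a_2),
$$

which is bounded above in terms of the output alphabets. Among all triples for which $R_{\mathcal S}$ satisfies (5), choose one with $\Pi>\sup\Pi-\varepsilon$.

By (20), refining by a maximizer for $\lambda_1$ preserves (5) and increases $\Pi$ by at least $\lambda_1$. Hence $\lambda_1<\varepsilon$, and likewise $\lambda_2<\varepsilon$. By symmetry, assume that $a_1\le a_2$. If $a_2-a_1\le\varepsilon$, then (19) holds.

Otherwise, let $T$ reveal $Z_1$ with probability $\theta$ and be an erasure with probability $1-\theta$. After refinement, $a_j'=a_j+\theta I(Z_1;Y_j|Z_0)$. Suppose that $a_1'=a_2'$ for some $\theta\in[0,1]$. Then

$$
\sigma_2'=\sigma_1'\ge\sigma_1=\min\{\sigma_1,\sigma_2\},
$$

so (5) is preserved. Moreover, $\sigma_1+\sigma_2$ decreases by at most $a_2-a_1$, while $a_1+a_2$ increases by at least $a_2-a_1$. Thus $\Pi$ increases by more than $\varepsilon$, which is a contradiction.

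By continuity, $a_1'<a_2'$ at $\theta=1$. The refined triple is then equivalent to $(Z_1,Z_1,(Z_1,Z_2))$. It has

$$
\lambda_1'=\lambda_2'=0,\qquad b_1'=0,\qquad a'=a_1+b_1,\qquad \min\{\sigma_1',\sigma_2'\}=a'+b_2'\ge\sigma_1.
$$

Together with (5) for the original triple, these relations show that the refined triple satisfies (19).

Next, for the triple just found, let

$$
r_0\equiv\max_jH(Z_0|Y_j)+\varepsilon,\qquad r_j\equiv H(Z_j|Z_0,Y_j)+\varepsilon\quad(j=1,2).
$$

These rates satisfy the Slepian–Wolf inequalities of both decoders strictly. Fix any $r_{\mathcal S}$-code.

Since $C_0$ is a function of $Z_0^n$, the encoder $f_j$ is an $r_j$-code for $Z_j$ with side information $(Z_0,Y_j)$. Its redundancy is $\varepsilon$, so the corresponding value of (2) is at most $\lambda_j+\varepsilon\le2\varepsilon$. Theorem 1(a) gives

$$
h(Z_2^n)-h(Z_2^n|C_1)\lesssim2\varepsilon,\qquad h(Z_1^n)-h(Z_1^n|C_2)\lesssim2\varepsilon. \tag{21}
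$$

We then have

$$
\begin{aligned}
h(Z_0^n|C_{\mathcal S})&\gtrsim H(Z_0)-4\varepsilon-r_0=a-5\varepsilon,\\
h(Z_j^n|C_{\mathcal S})&\gtrsim H(Z_j)-2\varepsilon-r_0-r_j=a+b_j-4\varepsilon,\\
h(Z_1^n,Z_2^n|C_{\mathcal S})&\gtrsim H(Z_1,Z_2)-r_0-r_1-r_2=\min\{\sigma_1,\sigma_2\}-3\varepsilon,
\end{aligned}
$$

where (8) and (21) are used to add $C_1$ and $C_2$ in the first line and $C_{3-j}$ in the second line. The remaining codewords are added afterwards by (7).

For every nonempty $\mathcal A\subset\mathcal S$, the variable $Z_{\mathcal A}$ is equivalent to one of $Z_0$, $Z_1$, $Z_2$, and $(Z_1,Z_2)$. Hence (19) implies

$$
R(\mathcal A)\le\underline H(\boldsymbol Z_{\mathcal A}|\boldsymbol C_{\mathcal S})+5\varepsilon.
$$

The vector $\{[R_s-6\varepsilon]^+\}_{s\in\mathcal S}$ therefore satisfies the hypothesis of Lemma 2(a), which completes the proof. ∎
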